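\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tdr}{\mathrm{TDR}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Price of Informative Weights in\\ Online False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online multiple testing procedures control the false discovery rate over a stream of hypotheses, and a simple way to give them contextual information is to weight the p-values. \citet{ck} stated that weights which are informative (larger on average for non-nulls) and not too large cannot lower the asymptotic power of the LORD procedure. In this paper, we show that this statement is false and determine what holds in its place. We use their version of LORD and their i.i.d.\ mixture model. We assume bounded non-constant weights, a concave distribution function for non-null p-values, and a spending sequence that decays like $j^{-s}$ up to a slowly varying factor.

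Let $\omega$ be the weight of a non-null. We prove that weighting preserves positive asymptotic power against every alternative if and only if $\E[\omega^{1/s}]>1$. When this condition fails, some alternative has power close to one without weights and power zero with them. When it holds, we bound the worst-case loss, in the limit of rare non-nulls, by an entropy of the weights, and the bound becomes exact at the threshold. In this limit, for $s=1$ and informative weights in $[1/2,2]$, the worst-case fraction of power that LORD retains is exactly $2^{-1/3}$, against $1/2$ for the Benjamini--Hochberg procedure. Finally, we show that informative weights arbitrarily close to one can also take the asymptotic power of LORD++ and SAFFRON from positive to zero.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

In online multiple testing, hypotheses arrive one at a time, and each must be accepted or rejected before the next is seen \citep{fs}. The usual goal is to make many discoveries while keeping the false discovery rate (FDR) of \citet{bh} below a level $\alpha$. Procedures such as LORD \citep{jm}, LORD++ \citep{r17} and SAFFRON \citep{r18} do so by earning a reward at each discovery and spreading it over later tests according to a \emph{spending sequence} $\gamma_1,\gamma_2,\dots$.

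Hypotheses often come with features that indicate how promising they are. \citet{ck} proposed to turn these features into weights. To justify this, they gave a power separation theorem (their Theorem~4). It says that if the weights have mean one, are larger on average for non-nulls, and are not too large, then weighted LORD is at least as powerful as LORD. We know of no other general comparison of this kind for weighted online rules. It is natural to ask how strong such a guarantee can be.

The online setting has a feature that changes the answer. If $\gamma_j\approx j^{-s}$, then $\omega\gamma_j\approx\gamma_{j/v}$ with $v=\omega^{1/s}$. A weight therefore stretches, by the factor $v$, the time for which one discovery can support the next. This suggests that the relevant quantity is the mean of $v$ over the non-nulls, and we prove that it is.

All our results concern asymptotic power in an i.i.d.\ mixture model. The weights are at most $1/\alpha$, the distribution function of the non-null p-values is concave, and $\gamma$ is regularly varying with exponent $s\ge1$. By LORD we mean the version based on the most recent discovery, as in \citet{ck}. Our contributions are the following.

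\begin{list}{{\bf(\arabic{enumi})}}{\usecounter{enumi}\setlength{\leftmargin}{20pt}}
\item \textbf{A Sharp Threshold.} Non-constant weights preserve the positivity of LORD's power against every alternative if and only if $\E[\omega^{1/s}]>1$, where $\omega$ is the weight of a non-null (Theorem~\ref{thm:threshold}). Otherwise, including in the critical case, the power can fall from nearly one to zero.

\item \textbf{Failure of Power Separation.} Under the hypotheses of the power separation theorem, no positive fraction of the power can be guaranteed (Corollary~\ref{cor:counter}). With $\alpha=0.05$ and the default spending sequence, informative weights in $[0.99,1.01]$ can lower the power from above $0.99$ to below $0.01$. The theorem also fails in the normal means model (Example~\ref{ex:normal}).

\item \textbf{An Entropy Bound on the Loss.} For fixed weights above the threshold, as the fraction of non-nulls tends to zero, LORD retains at least a fraction $e^{-\Ent}$ of its power, uniformly over alternatives. Here $\Ent$ is an explicit entropy of the weights, and the bound becomes exact as $\E[\omega^{1/s}]\downarrow1$ (Theorem~\ref{thm:entropy}). For $s=1$ this gives the exact worst case over informative weights in a given interval.

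\item \textbf{LORD++ and SAFFRON.} These rules draw on all past discoveries, but informative weights can still take their power from positive to zero. This happens for some alternative whenever $\E[\omega^{1/s}]<1$. For every $s\ge1$, it happens for some weights arbitrarily close to one (Theorem~\ref{thm:cumulative}). For these two rules we do not prove a matching positive result.
\end{list}

\subsection{Related Work in the Offline Setting}

The model of random informative weights is due to \citet{grw}. They found that such weights improve the Benjamini--Hochberg (BH) procedure except when its power is already near one, and that moderate weights cost little even when they are poorly chosen. \citet{wr} studied this robustness for the Bonferroni procedure. That weighting can cause \emph{some} loss is therefore known offline. Our subject is the size of the loss online, where it can be total.

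\citet{hzz} and \citet{laws} proved power comparisons for weights built from the non-null proportions, under an additional convexity condition on the alternative. Optimal weights were studied by \citet{rv} and \citet{durand}, and unnormalized weights by \citet{iwr}. \citet{chi} showed that BH has a transition between zero and positive asymptotic power. We ask in which direction weights move the corresponding transition of an online rule.

\subsection{Notation and Organization}

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$, and we set $0\log0=0$. Empty products equal one. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\paragraph{Organization.} Section~\ref{sec:survey} reviews the model and the testing rules. Section~\ref{sec:threshold} gives the threshold for LORD, and Section~\ref{sec:entropy} gives the entropy bound. Section~\ref{sec:cumulative} treats LORD++ and SAFFRON. The proofs are in the appendices.

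\section{Weighted Online False Discovery Rate Control: A Survey}\label{sec:survey}

At time $t$, an online rule chooses a level $\alpha_t$ from the past and makes the decision $R_t=\ind\{P_t\le\alpha_t\}$. Let $H_t=1$ if hypothesis $t$ is non-null and $H_t=0$ otherwise. Put $R(T)=\sum_{t\le T}R_t$ and
\[
\tdr(T)=\E\bigg[\frac{\sum_{t\le T}H_tR_t}{1\vee\sum_{t\le T}H_t}\bigg].
\]
The \emph{power} of the rule is $\liminf_{T\to\infty}\tdr(T)$.

\paragraph{Mixture Model.} The triples $(H_t,P_t,\omega_t)$ are i.i.d., with $\Pr[H_t=1]=\pi\in(0,1)$. Given $H_t$, the p-value $P_t$ and the weight $\omega_t$ are independent. Null p-values are uniform. Non-null p-values have a distribution function $F\in\cF$, where $\cF$ is the set of concave distribution functions on $[0,1]$ with $F(0)=0$. We set $F(x)=1$ for $x>1$.

\paragraph{Weighting Scheme.} Given $H_t=i$, the weight has law $Q_i$ on $(0,1/\alpha]$ and mean $u_i$. We always assume that $(1-\pi)u_0+\pi u_1=1$. The weights are \emph{informative} if $u_1>1$. The \emph{weighted} version of a rule applies it to the sequence $P_t/\omega_t$. For informative weights this ratio is a valid p-value, so FDR guarantees under independence are unaffected.

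We write $\Pow(F)$ and $\Pow^\omega(F)$ for the power without and with weights. Inside an expectation, $\omega$ always has law $Q_1$. Put $F^\omega(x)=\E[F(\omega x)]$. For $x\le\alpha$, the distribution functions of $P_t$ and $P_t/\omega_t$ are
\begin{equation}\label{eq:GD}
G(x)=(1-\pi)x+\pi F(x),\qquad D(x)=(1-\pi u_1)x+\pi F^\omega(x).
\end{equation}
The following family supplies informative weights close to one.

\begin{Def}[Tilted Weights]\label{def:tilt}
Let $W>0$ be non-constant, with $\E W=1$ and $\operatorname{ess\,sup}W<1/\alpha$. For small $\eta\ge0$, the weights obtained from $W$ with \emph{tilt} $\eta$ are distributed as $(1+\eta)W$ for non-nulls and as $(1-\pi\eta/(1-\pi))W$ for nulls. They are informative when $\eta>0$.
\end{Def}

\paragraph{Spending Sequences.} Throughout, $\gamma$ is positive and non-increasing, sums to one, and is regularly varying with \emph{exponent} $s\ge1$. This means that $\gamma_{\lceil yj\rceil}/\gamma_j\to y^{-s}$ for every $y>0$. The default sequence of \citet{jm}, $\gamma_j\propto\log(j\vee2)/(je^{\sqrt{\log j}})$, has $s=1$. \citet{r18} use $\gamma_j\propto j^{-s}$ with $s>1$.

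\paragraph{LORD.} Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the discovery times. Fix $b\in(0,\alpha]$ and put $a_j=b\gamma_j$. The rule is
\[
\boxed{\ \text{LORD:}\qquad \alpha_t=a_{t-\tau_k}\quad\text{for }\tau_k<t\le\tau_{k+1}.\ }
\]
Theorem~4 of \citet{ck} takes $b=\alpha/2$ and asserts that $\Pow^\omega(F)\ge\Pow(F)$ under the following hypotheses.
\begin{quote}
\textbf{(CK)} The weights are informative and have continuous laws. The function $F$ is differentiable, with $F'>1$ on an interval $(0,a_*)$. Moreover, $b\gamma_1<a_*$ and $\omega b\gamma_1<a_*$ almost surely.
\end{quote}

\paragraph{LORD++ and SAFFRON.} Fix $w_0\in(0,\alpha)$ and $\lambda\in[0,1)$. Let $n_t(\tau)=1+\#\{i:\tau<i<t,\ P_i>\lambda\}$, and define
\begin{equation}\label{eq:cum}
\boxed{\ \tilde\alpha_t=(1-\lambda)\sum_{k\ge0:\,\tau_k<t}w_k\,\gamma_{n_t(\tau_k)},\qquad w_1=\alpha-w_0,\quad w_k=\alpha\ \text{ for }k\ge2.\ }
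\end{equation}
LORD++ \citep{r17} has $\lambda=0$ and $\alpha_t=\tilde\alpha_t$. SAFFRON \citep{r18} has $\lambda>0$ and $\alpha_t=\lambda\wedge\tilde\alpha_t$. \citet{ck} use the name LORD++ for a different rule, which we treat in Remark~\ref{rem:cw}.

Prior weights for online rules already appear in \citet{r17}. A different approach, based on estimated local false discovery rates, is developed by \citet{sast}.

\section{Statistical Power of Weighted LORD}\label{sec:threshold}

In this section, we determine which weights can destroy the power of LORD. The proofs are in Appendix~\ref{app:threshold}.

As observed by \citet{jm}, the discoveries of LORD form a renewal process. The probability that a gap between discoveries exceeds $m$, and the mean gap, are
\[
q(m)=\prod_{j=1}^m\big(1-G(a_j)\big),\qquad \mu=\sum_{m\ge0}q(m).
\]
Define $q^\omega$ and $\mu^\omega$ in the same way, with $D$ in place of $G$.

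\begin{lem}[Power Formula]\label{lem:power}
If $\mu=\infty$, then $\Pow(F)=0$. Otherwise,
\[
\Pow(F)=\frac1\mu\sum_{m\ge0}q(m)F(a_{m+1})=\frac{1-\varphi}{\pi\mu}>0,\qquad
\varphi=(1-\pi)\sum_{j\ge1}a_jq(j-1)\le b.
\]
The same holds for $\Pow^\omega(F)$, with $q^\omega$, $\mu^\omega$, $F^\omega$ and $\varphi^\omega=(1-\pi)u_0\sum_ja_jq^\omega(j-1)$.
\end{lem}

\citet{ck} compare the discovery rates $1/\mu$ and $1/\mu^\omega$, which are lower bounds on the powers. Our counterexamples refute that comparison as well.

\begin{thm}[Sharp Threshold]\label{thm:threshold}
Consider LORD in the setting of Section~\ref{sec:survey}, with any fixed $\pi\in(0,1)$. Suppose that $Q_1$ is not a point mass.
\begin{enumerate}
\item[(a)] If $\E[\omega^{1/s}]>1$, then $\Pow^\omega(F)>0$ for every $F\in\cF$ with $\Pow(F)>0$.
\item[(b)] If $\E[\omega^{1/s}]\le1$, then for every $\eps\in(0,1/3)$ there is an $F\in\cF$, differentiable on $(0,1)$ and with $F'>1$ on $(0,\eps)$, such that
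\[
\Pow(F)\ge1-3\eps\qquad\text{and}\qquad\Pow^\omega(F)=0.
\]
\end{enumerate}
\end{thm}

Part (a) treats each weight as a change of time scale and averages over these scales. For part (b), we place non-null p-values at a sparse sequence of scales $a_{N_1}\gg a_{N_2}\gg\cdots$. At the $k$th scale, weighting multiplies the probability of a long gap by a factor exponential in $N_k$. We tune the mass at the next scale so that these long gaps add almost nothing to $\mu$ and make $\mu^\omega$ large.

\begin{cor}[No Power Separation]\label{cor:counter}
Consider LORD with $b\gamma_1<1/4$. Fix $\pi\in(0,1)$, $\zeta>0$, and $\delta\in(0,1/4]$ with $1+\delta\le1/\alpha$. There are weights in $[1-\delta,1+\delta]$ and an $F\in\cF$ that satisfy {\rm(CK)} and for which
\[
\Pow(F)\ge1-4b\gamma_1\qquad\text{and}\qquad\Pow^\omega(F)\le\zeta.
\]
If $s>1$, one can have $\Pow^\omega(F)=0$.
\end{cor}

For $b=0.025$, the bound $1-4b\gamma_1$ exceeds $0.99$ with the default sequence and $0.95$ with $\gamma_j\propto j^{-1.6}$. The corollary concerns the limit $T\to\infty$, and the gaps that cause the loss are very rare. It does not assert a large loss at moderate horizons.

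\begin{remark}
By \eqref{eq:GD}, $D(x)-G(x)=\pi\E\int_x^{\omega x}(F'(y)-1)\dd y$. The proof in \citet{ck} takes this to be non-negative when $F'>1$, but the integral is negative on the event $\{\omega<1\}$. If we add to (CK) the assumption that $\omega\ge1$ almost surely for non-nulls, their conclusion is correct. In that case $q^\omega\le q$, so $\mu^\omega\le\mu$ and $\varphi^\omega\le\varphi$.
\end{remark}

\begin{remark}\label{rem:cw}
The rule called LORD++ in \citet{ck} is LORD with $b=\alpha$, except that its levels are reduced by a constant factor until the first discovery. If $\mu<\infty$, then $\sum_jG(a_j)=\infty$, and by concavity the first discovery still occurs almost surely. The same is true with weights. Hence this rule has the same power as LORD with $b=\alpha$, and all our results on LORD apply to it. Their context-weighted LORD++ further caps the weighted level at the current wealth. With a fixed weight function, induction on $t$ shows that the cap can only remove discoveries. Our upper bounds on weighted power therefore apply to that rule too.
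\end{remark}

A loss of power also occurs for standard alternatives.

\begin{example}[Normal Means]\label{ex:normal}
Take the default spending sequence and two-sided p-values from $\mathcal N(\nu,1)$ with $1\le\nu\le4$. This is the setting of Example~1 of \citet{ck}. Here $\log(F(x)/x)\sim\nu\sqrt{2\log(1/x)}$ as $x\to0$, while $\log(ja_j)\sim-\sqrt{\log j}$. Thus $jF(a_j)\to\infty$ and $\mu<\infty$.

Use tilted weights, with $W$ uniform on a short interval around one. For $\eta=0$, strict concavity of $F$ gives $D(a_j)<G(a_j)$ for all $j$, so $\mu^\omega>\mu$ and $\varphi^\omega\ge\varphi$. Both $\mu^\omega$ and $\varphi^\omega$ are lower semicontinuous in $\eta$, by Fatou's lemma. Lemma~\ref{lem:power} now gives $\Pow^\omega(F)<\Pow(F)$ for all small $\eta>0$.
\end{example}

\section{Worst-Case Power Loss with Rare Non-nulls}\label{sec:entropy}

We next ask how much power LORD can lose above the threshold. The proofs are in Appendix~\ref{app:entropy}. The fraction of power that is guaranteed against all alternatives is
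\[
\rho_\pi(Q_1)=\inf\Big\{\frac{\Pow^\omega(F)}{\Pow(F)}:\ F\in\cF,\ \Pow(F)>0\Big\}.
\]
By \eqref{eq:GD}, it does not depend on the choice of $Q_0$. We keep $Q_1$ fixed and put
\[
\underline\rho(Q_1)=\liminf_{\pi\to0}\rho_\pi(Q_1),\qquad \overline\rho(Q_1)=\limsup_{\pi\to0}\rho_\pi(Q_1).
\]
From now on, $v=\omega^{1/s}$. If $\E v>1$, there is a unique $L_*\ge1$ with $\E[v\wedge L_*]=1$, and we define
\[
\Ent(Q_1)=\E\big[(v\wedge L_*)\log(v\wedge L_*)\big].
\]

\begin{thm}[Entropy Bound]\label{thm:entropy}
Consider LORD in the setting of Section~\ref{sec:survey}.
\begin{enumerate}
\item[(a)] If $\E v>1$, then $\underline\rho(Q_1)\ge e^{-\Ent(Q_1)}$.
\item[(b)] Suppose that each law $Q_1^{(n)}$ satisfies $\E v>1$, and that these laws converge weakly to a law $Q_1$ on $(0,1/\alpha]$ with $\E v=1$. Then, with the expectation taken under $Q_1$,
\[
\lim_{n\to\infty}\underline\rho(Q_1^{(n)})=\lim_{n\to\infty}\overline\rho(Q_1^{(n)})=e^{-\E[v\log v]}.
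\]
\end{enumerate}
\end{thm}

Theorems~\ref{thm:threshold} and~\ref{thm:entropy} show that the guarantee is discontinuous. For non-constant weights it equals zero on the threshold $\E v=1$, and its limit from above is $e^{-\E[v\log v]}$.

We record two consequences. The second concerns \emph{calibrated} weights $\omega_t=\Pr[H_t=1\mid X_t]/\pi$, where $X_t$ is the context. For these weights, $Q_1$ is the size-biased version of the marginal law of $\omega_t$, so $\E[1/\omega]=1$.

\begin{cor}\label{cor:constants}
Consider LORD in the setting of Section~\ref{sec:survey}.
\begin{enumerate}
\item[(a)] Let $s=1$ and $0<l<1<L\le1/\alpha$. The infimum of $\underline\rho(Q_1)$ over all laws $Q_1$ on $[l,L]$ with $u_1>1$ equals
\[
\exp\Big(-\frac{(L-1)\,l\log l+(1-l)\,L\log L}{L-l}\Big).
\]
\item[(b)] Let $s\ge1$. If $Q_1$ is not a point mass and $\E[1/\omega]\le1$, then $\E v>1$ and $\underline\rho(Q_1)\ge e^{-1/4}$.
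\end{enumerate}
\end{cor}

\paragraph{Comparison with the Offline Setting.} The corresponding offline constant is easy to find. For BH, $\tdr(T)$ refers to the procedure applied to the first $T$ hypotheses.

\begin{prp}\label{prp:bh}
Fix $\pi\in(0,1)$ and $0<l<1<L\le1/\alpha$. Suppose that the weights are informative and that $Q_1$ is supported on $[l,L]$. For every $F\in\cF$, the power of weighted BH is at least $1/L$ times the power of BH. No larger constant is valid for this class of weights.
\end{prp}

The comparison depends on the order of limits. If $\pi$ is fixed and the informative weights range over $[l,L]$, then BH keeps a fraction $1/L$ of its power. LORD has no such guarantee, by Corollary~\ref{cor:counter}.

If instead the weights are fixed, $s=1$ and $\pi\to0$, then LORD is the more robust procedure. For weights in $[1/2,2]$, the constants are $2^{-1/3}\approx0.79$ for LORD and $1/2$ for BH. For weights in $[1-\delta,1+\delta]$, the worst relative losses are asymptotic to $\delta^2/2$ and $\delta$, respectively, as $\delta\to0$.

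\section{Statistical Power of Weighted LORD++ and SAFFRON}\label{sec:cumulative}

LORD forgets all discoveries but the last, and one might suspect that this causes its fragility. The next theorem shows that the rules in \eqref{eq:cum} can also lose all their power. The proof is in Appendix~\ref{app:cumulative}.

\begin{thm}[Collapse of LORD++ and SAFFRON]\label{thm:cumulative}
Consider LORD++ or SAFFRON in the setting of Section~\ref{sec:survey}, with any fixed $\pi\in(0,1)$. In each of the following cases, there is an $F\in\cF$ with $\Pow(F)>0$ and $\Pow^\omega(F)=0$.
\begin{enumerate}
\item[(a)] $s>1$, the weights are informative, and $\E[\omega^{1/s}]<1$.
\item[(b)] $s=1$, and the weights are obtained from a given $W$ with a sufficiently small tilt $\eta>0$.
\end{enumerate}
\end{thm}

For $s>1$, Jensen's inequality gives $\E[W^{1/s}]<1$, so weights with a small tilt fall under part (a). Part (b) shows that Theorem~\ref{thm:threshold}(a) does not extend to these rules.

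We have no renewal formula here, and the proof uses iteration instead. Weighting turns a concave alternative into another concave alternative, up to a linear correction. We start from an alternative with positive power and apply this operation repeatedly. Eventually each discovery produces fewer than one further discovery on average, and the power is zero. Some single step must therefore have destroyed it.

\begin{example}
Let $\gamma_j\propto j^{-1.6}$, $\alpha\le1/2$ and $\pi<16/17$. Suppose that a non-null has weight $2$ with probability $3/8$ and weight $1/2$ otherwise. Then $u_1=17/16$, but $\E[\omega^{1/s}]<0.99$. For each of LORD, LORD++ and SAFFRON, some alternative has positive power without these weights and zero power with them. BH always keeps at least half of its power.
\end{example}

\section{Conclusion}

In the mixture model, informativeness alone does not protect the asymptotic power of LORD, LORD++ or SAFFRON. For LORD with spending exponent $s$ and non-constant weights, positive power is preserved against all concave alternatives exactly when $\E[\omega^{1/s}]>1$. Calibrated weights always meet this condition, and informative weights meet it when $s=1$. With rare non-nulls, the remaining loss is bounded by an entropy, and this bound is exact in the limit at the threshold. We leave open the exact loss for a given law strictly above the threshold, and the exact condition for LORD++ and SAFFRON.

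\appendix

\section{Missing Details from Section~\ref{sec:threshold}}\label{app:threshold}

Put $a(x)=a_{\lceil x\rceil}$ for $x>0$, and recall that $v=\omega^{1/s}$. We use two standard facts about regular variation \citep[Theorems~1.5.2 and~1.5.6]{bgt}. The \emph{uniform convergence theorem} says that $a(yx)/a(x)\to y^{-s}$ as $x\to\infty$, uniformly for $y$ in compact subsets of $(0,\infty)$. \emph{Potter's bounds} say that for each $\delta>0$, all large $x$ and all $y\ge1$,
\[
\tfrac12\,y^{-s-\delta}\le a(yx)/a(x)\le2\,y^{-s+\delta}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:power}]
The gaps between discoveries are i.i.d., possibly infinite, with mean $\mu$. If $\mu=\infty$, then $R(T)/T\to0$ almost surely. Otherwise, a gap ends in a false discovery with probability $\varphi$, and in a true discovery with probability $1-\varphi=\pi\sum_mq(m)F(a_{m+1})$. By the strong law for renewal-reward processes, $T^{-1}\sum_{t\le T}H_tR_t\to(1-\varphi)/\mu$ almost surely. Since $T^{-1}\sum_{t\le T}H_t\to\pi$, both claims follow by bounded convergence. The weighted case is identical.
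\end{proof}

\subsection{Above the Threshold}

Define $A_m=\prod_{j\le m}(1-a_j)$, $A=\lim_mA_m>0$, and
\[
\Lambda(x)=\pi\int_0^xF(a(y))\dd y,\qquad \Lambda^\omega(x)=\pi\int_0^xF^\omega(a(y))\dd y.
\]
By \eqref{eq:GD},
\begin{equation}\label{eq:factor}
1-D(a_j)=(1-a_j)\Big(1-\pi\,\frac{F^\omega(a_j)-u_1a_j}{1-a_j}\Big).
\end{equation}
The case $\omega\equiv1$ gives the same identity for $G$. Now use $1-y\le e^{-y}$, $\sum_ja_j=b$ and $(F(x)-x)/(1-x)\le F(x)$. We obtain
\begin{equation}\label{eq:sandwich}
q^\omega(m)\le A_m\,e^{C\pi-\Lambda^\omega(m)},\qquad q(m)\ge A\prod_{j\le m}\big(1-\pi F(a_j)\big),
\end{equation}
where $C$ does not depend on $\pi$, $F$ or $m$.

The next lemma is the main inequality. Its last step is the use of Jensen's inequality familiar from the Carleman and P\'olya--Knopp inequalities \citep[see][]{hlp}.

\begin{lem}[Weights Rescale Time]\label{lem:time}
Let $\delta\in(0,1)$. Let $V$ be a function of $\omega$ with values in $\{0\}\cup[\delta,1/\delta]$, such that $V\le(1-\delta)v$ and $M=\E V>0$. There is a $J$, depending only on $\delta$ and $\gamma$, such that for all $\pi$ and $F$,
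\[
\int_0^\infty e^{-\Lambda^\omega(x)}\dd x\le\exp\Big(\pi J+\frac{\E[V\log V]}{M}\Big)\int_0^\infty e^{-M\Lambda(x)}\dd x.
\]
\end{lem}

\begin{proof}
By the uniform convergence theorem, there is a $J$ such that, whenever $y\ge J$ and $V>0$,
\[
a(y/V)\le(1-\delta)^{-s}V^sa(y)\le\omega\,a(y).
\]
Thus $F^\omega(a(y))\ge\E[F(a(y/V));V>0]$ for $y\ge J$. Let $\E^*$ denote expectation under the probability measure with density $V/M$. Integrating over $y$, and using $F\le1$ for $y<J$, we get
\[
\Lambda^\omega(x)\ge\E[V\Lambda(x/V);V>0]-\pi J=\E^*[M\Lambda(x/V)]-\pi J.
\]
By Jensen's inequality,
\[
e^{-\E^*[M\Lambda(x/V)]}=e^{\E^*\log V}\exp\Big(\E^*\log\frac{e^{-M\Lambda(x/V)}}{V}\Big)\le e^{\E^*\log V}\,\E^*\Big[\frac{e^{-M\Lambda(x/V)}}{V}\Big].
\]
For each value of $V$, the last fraction integrates over $x$ to $\int_0^\infty e^{-M\Lambda}$. Finally, $\E^*\log V=\E[V\log V]/M$.
\end{proof}

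Suppose that $\E v>1$, and let $L_*\ge1$ satisfy $\E[v\wedge L_*]=1$. Then $\Pr[v>L_*]>0$, so $\E[v\wedge L']>1$ for every $L'>L_*$. For all small $\delta$, the variable
\begin{equation}\label{eq:V}
V=(1-\delta)(v\wedge L')\,\ind\{v\ge2\delta\}
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:time}, with $M>1$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Take $V$ from \eqref{eq:V}. Since $F(a_j)\to0$ and $M>1$, we have $1-\pi F(a_j)\ge e^{-M\pi F(a_j)}$ for all large $j$. By \eqref{eq:sandwich}, $q(m)\ge ce^{-M\Lambda(m)}$ for all $m$. If $\Pow(F)>0$, then $\mu<\infty$, and so $\int_0^\infty e^{-M\Lambda}<\infty$. Lemma~\ref{lem:time} and \eqref{eq:sandwich} give $\mu^\omega\le1+e^{C\pi}\int_0^\infty e^{-\Lambda^\omega}<\infty$. Hence $\Pow^\omega(F)>0$.
\end{proof}

\subsection{At and Below the Threshold}

Let $\chi(x)=1-(1-x)_+^2$ for $x\ge0$. This function is concave and continuously differentiable. It satisfies $\chi(x)\le2x$ and equals one on $[1,\infty)$. Let $\ell(y)=-\log(1-y)$.

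\begin{lem}[Loss at One Scale]\label{lem:gap}
Suppose that $\omega$ is non-constant and $\E v\le1$. Fix $z_0\in(0,\pi]$. There are $c>0$ and an integer $K\ge1$ such that, for all large $N$, all $m\ge KN$ and all $z\in[z_0,\pi]$,
\[
\sum_{j\le m}\Big[\ell\big(z\chi(a_j/a_N)\big)-\ell\big(z\E\chi(\omega a_j/a_N)\big)\Big]\ge cN.
\]
\end{lem}

\begin{proof}
Put $g_N(x)=\chi(a(Nx)/a_N)$ and $g_N^\omega(x)=\E\chi(\omega a(Nx)/a_N)$. The sum, divided by $N$, equals
\begin{equation}\label{eq:gapint}
\int_0^{m/N}\big[\ell(zg_N)-\ell(zg_N^\omega)\big]\dd x.
\end{equation}
Pointwise, $g_N(x)\to g(x)=\chi(x^{-s})$ and $g_N^\omega(x)\to g^\omega(x)=\E g(x/v)$.

\emph{Case 1: $s=1$.} Here $\E\omega\le1$, so $g_N^\omega\le g_N$ by Jensen's inequality. Since $\ell'\ge1$, the integral \eqref{eq:gapint} is at least $z_0\int_0^1(g_N-g_N^\omega)$ when $m\ge N$. This converges to $z_0\int_0^1(1-g^\omega)$, which is positive because $\Pr[\omega<1]>0$. We can take $K=1$.

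\emph{Case 2: $s>1$.} By Potter's bounds, $g_N$ and $g^\omega_N$ are at most $1\wedge Cx^{-(1+s)/2}$ for large $N$. Both therefore converge in $L^1(0,\infty)$. The function $g$ is strictly decreasing on $[1,\infty)$, so the variable $g(x/v)$ is non-constant for all large $x$. Strict convexity of $\ell$ gives
\[
\int_0^\infty\ell(zg^\omega)\dd x<\E\int_0^\infty\ell(zg(x/v))\dd x=\E[v]\int_0^\infty\ell(zg)\dd x\le\int_0^\infty\ell(zg)\dd x.
\]
Thus $I(z)=\int_0^\infty[\ell(zg)-\ell(zg^\omega)]$ is positive. It is continuous, so its minimum on $[z_0,\pi]$ is positive. Since $\ell$ is Lipschitz on $[0,\pi]$, the integral \eqref{eq:gapint} differs from $I(z)$ by at most
\[
C\Big(\|g_N-g\|_1+\|g_N^\omega-g^\omega\|_1+\int_K^\infty(g+g^\omega)\Big)
\]
when $m\ge KN$. Take $K$ large and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
For a non-decreasing function $\Phi:[0,\infty)\to[0,1]$, put
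\[
q_\Phi(m)=\prod_{j\le m}\big[1-(1-\pi)a_j-\pi\Phi(a_j)\big],\qquad
q^\omega_\Phi(m)=\prod_{j\le m}\big[1-(1-\pi)u_0a_j-\pi\E\Phi(\omega a_j)\big].
\]
Both products decrease when $\Phi$ increases. Every factor is at least $(1-\pi)(1-\gamma_1)>0$. Since $\sum_ja_j<\infty$, increasing the $j$th factor by $O(a_j)$ for every $j$ changes the logarithm of either product by $O(1)$, uniformly in $m$.

\emph{Step 1: What we construct.} Put
\[
F_0(x)=2\eps\,\chi\big(x/(2\eps)\big),\qquad p_1=1-5\eps/2,\qquad \eps_k=2^{-k-1}\eps,\qquad N_0=0.
\]
At stage $k\ge1$, we choose an integer $N_k>N_{k-1}$ and numbers $\delta_k\in(0,\eps_k]$ and $p_{k+1}\in(0,\bar p_k]$, where
\[
\bar p_k=\min\{\eps_k,\,2^{-k}\delta_1,\dots,2^{-k}\delta_{k-1}\}.
\]
We then set $F_k(x)=F_{k-1}(x)+p_k\chi(x/a_{N_k})$ and $\Phi_k=F_k+p_{k+1}$. These restrictions ensure that $\Phi_k+\delta_k\le1$ and $\sum_{i\ge k+2}p_i\le\delta_k$. We will arrange that
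\begin{equation}\label{eq:stage}
\sum_{m\ge N_k}q_{\Phi_k}(m)=\eps_k,\qquad \sum_{m\ge0}q^\omega_{\Phi_k+\delta_k}(m)>k.
\end{equation}

\emph{Step 2: One stage.} For a candidate $N$, let $\Psi=F_{k-1}+p_k\chi(\cdot/a_N)$ and $T_N(p)=\sum_{m\ge N}q_{\Psi+p}(m)$. Since $q_{\Psi+p}(m)\le(1-\pi p)^m$, the function $T_N$ is continuous on $(0,\bar p_k]$, and $T_N(\bar p_k)\to0$ as $N\to\infty$. Since $\Psi(x)=O(x)$, we have $\inf_mq_\Psi(m)>0$, and hence $T_N(p)\to\infty$ as $p\downarrow0$. For every large $N$, there is therefore a $p=p(N)\in(0,\bar p_k]$ with $T_N(p)=\eps_k$.

Take $c$ and $K$ from Lemma~\ref{lem:gap}, with $z_0=\pi p_k$. The terms of $T_N(p)$ with $m<KN$ sum to at most $KN(1-\pi p_k)^N$. For large $N$, the terms with $m\ge KN$ thus sum to at least $\eps_k/2$.

Now remove the null terms and the terms involving $F_{k-1}$ from the factors of $q_{\Psi+p}$ and $q^\omega_{\Psi+p}$. These terms are $O(a_j)$, uniformly in $N$ and $p$. It follows that
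\[
\log\frac{q^\omega_{\Psi+p}(m)}{q_{\Psi+p}(m)}
=\sum_{j\le m}\log\frac{1-\pi p-\pi p_k\E\chi(\omega a_j/a_N)}{1-\pi p-\pi p_k\chi(a_j/a_N)}+O(1),
\]
uniformly in $N$, $p$ and $m$. This is the sum in Lemma~\ref{lem:gap} with $z=\pi p_k/(1-\pi p)$. We have $z\in[z_0,\pi]$ because $p_k\le1-p$. Hence
\[
\sum_{m\ge0}q^\omega_{\Psi+p}(m)\ge e^{cN-O(1)}\,\eps_k/2>k
\]
for large $N$. Fix such an $N=N_k>N_{k-1}$, and put $p_{k+1}=p(N_k)$. By monotone convergence, the strict inequality persists when we add a small enough $\delta_k>0$. This proves \eqref{eq:stage}.

\emph{Step 3: The alternative.} Let $F_\infty=\lim_kF_k$, and define
\[
F(x)=F_\infty(x)+(1-F_\infty(1))(x\wedge1).
\]
Then $F\in\cF$. Near any $x>0$, all but finitely many summands of $F_\infty$ are constant, so $F$ is differentiable on $(0,1)$. Also, $F'\ge F_0'>1$ on $(0,\eps)$.

For every $k$, we have $F_\infty\le\Phi_k+\delta_k$, so \eqref{eq:stage} gives $\sum_mq^\omega_{F_\infty}(m)=\infty$. The linear term in $F$ changes these products by a bounded factor. Thus $\mu^\omega=\infty$ and $\Pow^\omega(F)=0$.

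For $j\le N_{k+1}$, we have $\chi(a_j/a_{N_{k+1}})=1$, and so $F(a_j)\ge\Phi_k(a_j)$. Therefore
\[
\sum_{m\ge N_1}q(m)\le\sum_{k\ge1}\ \sum_{N_k\le m<N_{k+1}}q_{\Phi_k}(m)\le\sum_{k\ge1}\eps_k=\eps/2.
\]
Finally, $\mu\ge1$, and $F(a_{m+1})\ge p_1$ for $m<N_1$. Lemma~\ref{lem:power} gives $\Pow(F)\ge p_1(1-\eps/2)\ge1-3\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counter}]
Use tilted weights, with $W$ uniform on $[1-\delta/2,1+\delta/2]$. For small $\eta>0$, they lie in $[1-\delta,1+\delta]$. Together with any $F$ supplied by Theorem~\ref{thm:threshold}(b) for $\eps=4b\gamma_1/3$, they satisfy (CK) with $a_*=\eps$.

If $s>1$, then $\E[W^{1/s}]<1$, so Theorem~\ref{thm:threshold}(b) applies directly for small $\eta>0$. If $s=1$, apply it with $\eta=0$ and keep the resulting $F$. Then $\mu^\omega=\infty$ at $\eta=0$. By Fatou's lemma, $\mu^\omega\to\infty$ as $\eta\downarrow0$. Hence $\Pow^\omega(F)\le1/(\pi\mu^\omega)\le\zeta$ for small $\eta>0$.
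\end{proof}

\section{Missing Details from Section~\ref{sec:entropy}}\label{app:entropy}

For each fixed $m$, both $q(m)$ and $q^\omega(m)$ tend to $A_m$ as $\pi\to0$, uniformly in $F$. Since $\sum_ja_j<\infty$, both $\varphi$ and $\varphi^\omega$ tend to $\sum_ja_jA_{j-1}=1-A$, again uniformly in $F$. By Lemma~\ref{lem:power}, uniformly over $F$ with $\Pow(F)>0$,
\begin{equation}\label{eq:ratio}
\frac{\Pow^\omega(F)}{\Pow(F)}=(1+o(1))\,\frac{\mu}{\mu^\omega}\qquad\text{as }\pi\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a)]
Take $V$ from \eqref{eq:V}, and let $\pi\le1-1/M$. Then $1-y\ge e^{-My}$ on $[0,\pi]$. By \eqref{eq:sandwich} and the bound $\Lambda(x)\le\pi x$,
\[
\mu\ge A\int_0^\infty e^{-M\Lambda}\ge\frac{A}{M\pi}.
\]
For every integer $m\ge1$, \eqref{eq:sandwich} also gives $\mu^\omega\le m+A_me^{C\pi}\int_0^\infty e^{-\Lambda^\omega}$. By Lemma~\ref{lem:time}, for every $F$ with $\mu<\infty$,
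\[
\frac{\mu^\omega}{\mu}\le\frac{mM\pi}{A}+\frac{A_m}{A}\exp\Big((C+J)\pi+\frac{\E[V\log V]}{M}\Big).
\]
The right side does not depend on $F$. Let $\pi\to0$ and then $m\to\infty$. By \eqref{eq:ratio}, $\underline\rho(Q_1)\ge\exp(-\E[V\log V]/M)$. Now let $\delta\downarrow0$ and then $L'\downarrow L_*$ in \eqref{eq:V}. By bounded convergence, $M\to1$ and $\E[V\log V]\to\Ent(Q_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
Let $v_n$ be distributed as $v$ under $Q_1^{(n)}$. We may couple these variables so that $v_n\to v$ almost surely. They are uniformly bounded.

\emph{Lower bound.} The mean-one truncation of $v_n$ is at $L^1$ distance $\E v_n-1\to0$ from $v_n$. Hence $\Ent(Q_1^{(n)})\to\E[v\log v]$, and part (a) gives $\liminf_n\underline\rho(Q_1^{(n)})\ge e^{-\E[v\log v]}$.

\emph{Upper bound.} Fix $\eps\in(0,1]$, put $N=\lceil1/\pi\rceil$, and take the alternative
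\[
F(x)=1\wedge\big\{(x/a_N)^{1/s}+\eps\,(x/a_N)^{1/(2s)}\big\},
\]
which belongs to $\cF$. Let $h(x)=1\wedge(x^{-1}+\eps x^{-1/2})$ and $\Theta(x)=\int_0^xh$. For fixed $n$, as $\pi\to0$,
\[
F(a(x/\pi))\to h(x),\qquad F^\omega(a(x/\pi))\to\E h(x/v_n).
\]
The logarithm of the second factor in \eqref{eq:factor} is $-\pi F^\omega(a_j)+O(\pi a_j+\pi^2)$. Summing over $j\le x/\pi$ gives
\[
q(\lfloor x/\pi\rfloor)\to Ae^{-\Theta(x)},\qquad q^\omega(\lfloor x/\pi\rfloor)\to Ae^{-\E[v_n\Theta(x/v_n)]}.
\]
By Potter's bounds, $F(a(x/\pi))\ge cx^{-3/4}$ for $x\ge2$ and small $\pi$. The first bound in \eqref{eq:sandwich}, with $\omega\equiv1$, then gives $q(\lfloor x/\pi\rfloor)\le Ce^{-cx^{1/4}}$. In particular, $\Pow(F)>0$.

We have $\pi\mu=\int_0^\infty q(\lfloor x/\pi\rfloor)\dd x$, and similarly for $\pi\mu^\omega$. Apply dominated convergence to the first integral and Fatou's lemma to the second. Then apply Fatou's lemma once more as $n\to\infty$. With \eqref{eq:ratio}, this yields
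\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\overline\rho(Q_1^{(n)})\le\frac{\int_0^\infty e^{-\Theta(x)}\dd x}{\int_0^\infty e^{-\E[v\Theta(x/v)]}\dd x}.
\end{equation}

It remains to let $\eps\to0$. Uniformly for $x\ge4$, we have $\Theta(x)=1+\log x+2\eps\sqrt x+O(\eps)$. Since $\E v=1$ and $v\le1/\alpha$, it follows that, uniformly for $x\ge4/\alpha$,
\[
\E[v\Theta(x/v)]=1+\log x-\E[v\log v]+2\eps\sqrt x\,\E[\sqrt v]+O(\eps).
\]
For fixed $c,x_0>0$, we have $\int_{x_0}^\infty x^{-1}e^{-c\eps\sqrt x}\dd x\sim2\log(1/\eps)$. The numerator in \eqref{eq:upper} is therefore asymptotic to $2e^{-1}\log(1/\eps)$. The denominator is asymptotic to $2e^{\E[v\log v]-1}\log(1/\eps)$. Their ratio tends to $e^{-\E[v\log v]}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
(a) The variable $\omega\wedge L_*$ has mean one and takes values in $[l,L]$. By convexity of $x\log x$, its entropy is at most that of the mean-one law on $\{l,L\}$, which is the fraction in the statement. Theorem~\ref{thm:entropy}(a) gives the lower bound. For the upper bound, apply Theorem~\ref{thm:entropy}(b) to laws on $\{l,L\}$ whose means decrease to one.

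(b) Jensen's inequality gives $\E[1/v]\le1$. As $v$ is non-constant, it also gives $\E v>1/\E[1/v]\ge1$. Since $v\wedge2\ge2-1/v$, we have $L_*\le2$. Put $V=v\wedge L_*$, so that $\E(V-1)_+=\E(1-V)_+=\E(1-v)_+$. On $[1,2]$ we have $x\log x\le(2\log2)(x-1)$, and on $(0,1)$ we have $x\log x\le-x(1-x)$. Hence
\[
\Ent(Q_1)\le\E\big[(1-v)(2\log2-v);\,v<1\big]\le\tfrac14\E[1/v]\le\tfrac14.
\]
The middle inequality holds because $2\log2<1.4$ and the maximum of $x(1-x)(1.4-x)$ on $[0,1]$, attained at $x=(4.8-\sqrt{6.24})/6$, is less than $0.241$. Now apply Theorem~\ref{thm:entropy}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:bh}]
BH rejects the p-values up to the largest $x$ at which their empirical distribution function is at least $x/\alpha$. Let $x_*=\max\{x\in[0,\alpha]:G(x)\ge x/\alpha\}$. By the Glivenko--Cantelli theorem, the power of BH is at most $F(x_*)$. We may assume that $x_*>0$, in which case $F(x_*)>x_*$. Concavity gives $F^\omega(x_*/L)\ge u_1F(x_*)/L$. Therefore
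\[
D(x_*/L)\ge\frac{x_*+\pi u_1(F(x_*)-x_*)}{L}>\frac{G(x_*)}{L}\ge\frac{x_*}{L\alpha}.
\]
Almost surely, the threshold of weighted BH is eventually at least $x_*/L$. Its power is thus at least $F^\omega(x_*/L)\ge F(x_*)/L$.

For sharpness, let $F(x)=1\wedge(x/d)$ with $1-\pi+\pi/d>1/\alpha$. Then $G(d)>d/\alpha$, so BH has power one. Take $Q_1$ on $\{l,L\}$. Let $u_1\downarrow1$ and $d\uparrow d_0$, where $1-\pi+\pi/d_0=1/\alpha$. On $[0,\alpha]$, the function $D$ converges uniformly to a continuous function that is strictly below $x/\alpha$ for $x>d_0/L$. The asymptotic threshold of weighted BH is therefore at most $d_0/L+o(1)$. Since $F^\omega(x)\le u_1x/d$, its power is at most $1/L+o(1)$.
\end{proof}

\section{Missing Details from Section~\ref{sec:cumulative}}\label{app:cumulative}

Fix one of the two rules. For i.i.d.\ inputs with distribution function $\Gamma$, let $r(\Gamma)=\liminf_T\E[R(T)]/T$.

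Lowering the inputs can only add discoveries. Indeed, by induction on $t$, it decreases each $n_t(\tau)$, and it enlarges both the set of earlier discoveries and the set of earlier discoveries other than the first. It therefore increases \eqref{eq:cum}. By the quantile coupling,
\begin{equation}\label{eq:mono}
\Gamma\le\Gamma'\text{ on }[0,1]\quad\Longrightarrow\quad r(\Gamma)\le r(\Gamma').
\end{equation}

Since $T^{-1}\sum_{t\le T}H_t\to\pi$ in $L^1$, the power equals $\liminf_T(\pi T)^{-1}\sum_{t\le T}\E[H_tR_t]$. Without weights, $\E[H_tR_t]=\pi\E F(\alpha_t)\ge\pi\E G(\alpha_t)=\pi\E R_t$. Writing $D$ for the distribution function of $P_t/\omega_t$, we thus have
\begin{equation}\label{eq:rate}
\Pow(F)\ge r(G),\qquad \Pow^\omega(F)\le r(D)/\pi.
\end{equation}

We first need an alternative from which to start the iteration. The next lemma is an analogue of the existence of oriented long-range percolation on the line \citep{ns}. We give a direct proof of the form that we need.

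\begin{lem}\label{lem:start}
Let $\kappa\in(0,1]$ satisfy $\kappa(s-1)<1$. If $d\in(0,1)$ is small enough and $F(x)=1\wedge(x/d)^\kappa$, then $r(G)>0$.
\end{lem}

\begin{proof}
We have $n_t(\tau)\le t-\tau$ and $\sum_j\gamma_j=1$. Both rules therefore satisfy $\alpha_t\ge c_0\sum_{i\ge0:\,\tau_i<t}\gamma_{t-\tau_i}$, for some $c_0>0$ that depends only on $\alpha$, $w_0$ and $\lambda$. Let $U_t$ be i.i.d.\ uniform variables. Under the quantile coupling, the decisions dominate the process
\[
Z_0=1,\qquad Z_t=\ind\Big\{U_t\le G\Big(c_0\sum_{0\le\tau<t}Z_\tau\gamma_{t-\tau}\Big)\Big\}.
\]
Fix an integer $k\ge2$, and let $Y_t=k\sum_{0\le\tau\le t}Z_\tau-t$. This walk starts at $k$, and its steps are $-1$ or $k-1$. It suffices to show that it never hits zero with probability at least $1/2$, because then $r(G)\ge1/(2k)$.

For $m\ge k$, let $\theta_m$ be the probability that $Y$ does not hit zero before entering $[m,\infty)$. Then $\theta_k=1$. Moreover, $\theta_m-\theta_{m+1}$ is the probability that $Y$ hits zero and that its maximum up to that time is exactly $m$. We claim that
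\begin{equation}\label{eq:theta}
\theta_m-\theta_{m+1}\le(1-g_m\theta_m)^{m-1},\qquad g_m=G(c_0m\gamma_{2m}/k).
\end{equation}

For $1\le y\le m$, let $B_y$ be the event that $Y$ visits $m$ and then, at the same time or later, visits $y$, all before leaving $\{1,\dots,m\}$. Let $t$ be the stopping time at which this first happens. On $B_y$, there are at least $m/k$ indices $\tau\in(t-2m,t]$ with $Z_\tau=1$. If $t\ge2m$, this holds because $Y_t-Y_{t-2m}\ge-m$. If $t<2m$, it holds because the walk has reached $m$. Hence $Z_{t+1}=1$ with conditional probability at least $g_m$.

On that event, start a fresh copy $Y'$ of the walk at time $t+1$, driven by $U_{t+2},U_{t+3},\dots$. It is independent of the past, and by monotonicity $Y_{t+1+i}\ge y-1+Y'_i$ for all $i\ge0$. With probability $\theta_m$, the copy does not hit zero before entering $[m,\infty)$. If $y\ge2$, the walk $Y$ then does not visit $y-1$ before exceeding $m$. Downward steps have size one, so $B_{y-1}\subseteq B_y$, and we obtain
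\[
\Pr[B_{y-1}]\le(1-g_m\theta_m)\Pr[B_y]\qquad\text{for }2\le y\le m.
\]
Since $\theta_m-\theta_{m+1}\le\Pr[B_1]$, this proves \eqref{eq:theta}.

Because $G\ge\pi F$,
\[
\sum_{m\ge k}e^{-(m-1)g_m/2}\le\sum_{m\ge k}e^{-(m-1)\pi/2}+\sum_{m\ge k}\exp\Big(-\frac\pi2\Big(\frac{c_0}{kd}\Big)^\kappa(m-1)(m\gamma_{2m})^\kappa\Big).
\]
Choose $k$ so that the first sum on the right is at most $1/4$. The sequence $(m-1)(m\gamma_{2m})^\kappa$ grows at least like a positive power of $m$, because $1-\kappa(s-1)>0$. So the second sum is at most $1/4$ for small $d$. Induction with \eqref{eq:theta} now gives $\theta_m\ge1/2$ for all $m$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cumulative}]
In case (a), choose $\kappa$ slightly larger than $1/s$, so that $\kappa\le1$, $\kappa(s-1)<1$ and $\E[\omega^\kappa]<1$. In case (b), take $\kappa=1$. Take $d$ from Lemma~\ref{lem:start}. Define functions on $[0,\infty)$ by
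\[
\Phi_0(x)=1\wedge(x/d)^\kappa,\qquad \Phi_{n+1}(x)=\E\Phi_n(\omega x).
\]
Each $\Phi_n$ is concave and non-decreasing, is at most one, and vanishes continuously at zero. Hence
\[
F_n(x)=\Phi_n(x)+(1-\Phi_n(1))x,\qquad 0\le x\le1,
\]
belongs to $\cF$. Let $G_n$ and $D_n$ be the distribution functions of $P_t$ and $P_t/\omega_t$ when the alternative is $F_n$.

\emph{Step 1: Weighting advances the sequence.} By concavity and $u_1\ge1$, we have $\Phi_{n+1}(1)\le\Phi_n(u_1)\le u_1\Phi_n(1)$. Also, $F_n(y)\le\Phi_n(y)+(1-\Phi_n(1))y$ for all $y\ge0$. Thus, for $x\in[0,1]$,
\begin{align*}
D_n(x)&\le(1-\pi u_1)x+\pi\Phi_{n+1}(x)+\pi u_1(1-\Phi_n(1))x\\
&\le x+\pi\big(\Phi_{n+1}(x)-\Phi_{n+1}(1)x\big)=G_{n+1}(x).
\end{align*}
By \eqref{eq:mono}, $r(D_n)\le r(G_{n+1})$.

\emph{Step 2: A condition for zero rate.} Put $\sigma_n=\Phi_n(1)+\sum_j\Phi_n(\gamma_j)$. We show that $r(G_n)=0$ if $\sigma_n<(1-\lambda)(1-\alpha)$. The function $\psi(x)=x+\Phi_n(x)$ is non-decreasing and subadditive, and it dominates $G_n$. For inputs with law $G_n$, it follows that
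\[
\E R(T)\le\E\sum_{t\le T}\ \sum_{k\ge0:\,\tau_k<t}\psi\big((1-\lambda)\alpha\gamma_{n_t(\tau_k)}\big).
\]
The inner sum is determined by the inputs before time $t$. Inserting the factor $\ind\{P_t>\lambda\}$ therefore multiplies the right side by $1-G_n(\lambda)\ge1-\lambda-\Phi_n(1)$. For each $k$, the counter $n_t(\tau_k)$ takes each value at most once among the times with $P_t>\lambda$. Hence
\[
\big(1-\lambda-\Phi_n(1)\big)\E R(T)\le\big(1+\E R(T)\big)\Big((1-\lambda)\alpha+\sum_j\Phi_n(\gamma_j)\Big).
\]
If $\sigma_n<(1-\lambda)(1-\alpha)$, this bounds $\E R(T)$ uniformly in $T$.

\emph{Step 3: The condition holds for some $n$.} In case (a), $\sum_j\gamma_j^\kappa<\infty$ because $\kappa s>1$. So
\[
\sigma_n\le d^{-\kappa}\,\E[\omega^\kappa]^n\Big(1+\sum_j\gamma_j^\kappa\Big)\to0.
\]
In case (b), first take $\eta=0$. Then $\Phi_n(x)\le x/d$, and also $\Phi_n(x)\le\sqrt{x/d}\;\E[\sqrt W]^n\to0$. By dominated convergence, $\sigma_n\to0$. Fix an $n$ for which the condition of Step~2 holds. By concavity, a tilt $\eta$ multiplies $\sigma_n$ by at most $(1+\eta)^n$. The condition therefore persists for all small $\eta>0$.

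\emph{Step 4: Conclusion.} Lemma~\ref{lem:start} gives $r(G_0)>0$, and Steps 2 and 3 give $r(G_n)=0$ for some $n$. So there is an index $i$ with $r(G_i)>0$ and $r(G_{i+1})=0$. By Step~1, $r(D_i)=0$. Finally, \eqref{eq:rate} gives $\Pow(F_i)>0$ and $\Pow^\omega(F_i)=0$.
\end{proof}

\end{document}
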